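# Complexity of Hammerstein and Split Equality Hammerstein Type Equations with Uniformly Continuous Monotone Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how many evaluations of uniformly continuous monotone mappings $F$ and $K$ are needed to obtain $\|u+KFu\|\le\varepsilon$ in an infinite-dimensional Hilbert space. The moduli of continuity are known, as is a sufficiently large bound on the continuity constants and on a solution. For every pair of moduli, we prove separate lower bounds for $F$ and $K$, valid for randomized methods. One deterministic method attains both, up to a constant factor in the accuracy and the cube of an explicit logarithm in the counts. If $F$ is $\alpha$-Hölder and $K$ is $\beta$-Hölder, the optimal counts have orders $\varepsilon^{-2\max\{1,1/\beta-\alpha\}/(1+\alpha)}$ and $\varepsilon^{-2/(1+\beta)}$, except that a factor $\log^3(1/\varepsilon)$ is left undetermined for $F$ when $\beta(1+\alpha)=1$. For $\alpha=\beta$, the regime changes at $(\sqrt5-1)/2$. We also find the optimal orders for the split equality problem with Hölder mappings, when linear operations are free. The bounds carry over to the infinite-dimensional Banach spaces admitted in the convergence theorem of Belay, Zegeye and Boikanyo.

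2020 *Mathematics Subject Classification.* 47H05, 47H30, 47J25, 65Y20.

*Key words and phrases.* Hammerstein type equations, Lower bounds, Monotone mapping, Split equality problem, Uniform continuity.

## 1. Introduction

Throughout, $X$ denotes a real Banach space and $X^*$ its dual. By a *modulus* we mean a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi(t)/t$ is nonincreasing, and $\varphi(t)=t$ for $t\ge1$. We call $A:X\to X^*$

(a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(b) *$(L,\varphi)$-continuous* if $\|Ax-Ay\|\le L\varphi(\|x-y\|)$ for all $x,y$;

(c) *$\alpha$-Hölder*, where $0<\alpha\le1$, if (b) holds with $\varphi(t)=\max\{t^\alpha,t\}$.

**Remark 1.1.** Every uniformly continuous mapping on $X$ satisfies (b) for some $L$ and $\varphi$. Take a concave majorant of its modulus of continuity that tends to zero at zero, add $t$, and normalize on $[0,1]$.

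Given monotone mappings $F:X\to X^*$ and $K:X^*\to X$, we consider the Hammerstein type equation

$$u+KFu=0.\tag{1.1}$$

In the classical example, $F$ is a superposition operator and $K$ is integration against a Green's function.

In 2005, Chidume and Zegeye [6] approximated solutions of (1.1) in Hilbert spaces through the zeros of the monotone mapping

$$A(u,v)=(Fu-v,\;Kv+u).\tag{1.2}$$

In 2019, Daman *et al.* [7] treated Lipschitz monotone mappings in 2-uniformly convex and uniformly smooth spaces.

In 2023, Belay *et al.* [3] weakened Lipschitz continuity to uniform continuity. They also introduced the split equality problem of finding $(u,p)$ with

$$u+K_1F_1u=0,\qquad p+K_2F_2p=0,\qquad Tu=Sp,\tag{1.3}$$

where $T$ and $S$ are bounded and linear. Their theorem asserts strong convergence of an inertial method in reflexive spaces that carry a strongly convex Legendre function with strongly convex conjugate. It gives no rate.

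Rates are known for a single monotone mapping. Nemirovski [11] obtained a gap of order $N^{-(1+\nu)/2}$ after $N$ steps for $\nu$-Hölder mappings. In 2021, Yoon and Ryu [15] obtained a residual of order $1/N$ in the Lipschitz case. In 2026, Zhang [16] obtained residuals of order $N^{-\max\{\nu,3\nu-1\}/2}$, up to logarithms, for sums of globally Hölder mappings with least exponent $\nu$. In the same year, Nguyen and Gasnikov [13] studied separate evaluation counts for bilinearly coupled saddle problems with two Hölder gradients.

A residual bound for (1.2) gives one for (1.1), but at a loss. If $K$ is $\beta$-Hölder, the direct estimate needs $\|A(u,v)\|\lesssim\varepsilon^{1/\beta}$ to give $\|u+KFu\|\le\varepsilon$. When both exponents are $1/2$, the result of [16] then leads to about $\varepsilon^{-8}$ evaluations. Even a residual rate $N^{-(1+\nu)/2}$ for $A$ would lead only to $\varepsilon^{-8/3}$. This suggests the following question.

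**Question 1.1.** How far can any method for (1.1) or (1.3) be accelerated under the hypotheses of [3], and how do the two moduli of continuity enter the answer?

We work in an infinite-dimensional Hilbert space, with known moduli and a known bound $L\ge30$ on the continuity constants and on a solution. Only evaluations of the nonlinear mappings are counted. For $\alpha$-Hölder $F$ and $\beta$-Hölder $K$, we prove that the optimal counts for residual $\varepsilon$ in (1.1) are

$$E_F\asymp\begin{cases}\varepsilon^{-\frac{2}{1+\alpha}},&\beta(1+\alpha)>1,\\[2pt] \varepsilon^{-\frac{2(1-\alpha\beta)}{\beta(1+\alpha)}},&\beta(1+\alpha)<1,\end{cases}\qquad E_K\asymp\varepsilon^{-\frac2{1+\beta}}.\tag{1.4}$$

On the curve $\beta(1+\alpha)=1$ the two expressions for $E_F$ agree, and our bounds for $E_F$ differ by $\log^3(1/\varepsilon)$. Above this curve, the roughness of $K$ does not affect the order of $E_F$. Below it, no method can avoid a higher order. For $\alpha=\beta=1/2$, the optimal total is $\varepsilon^{-2}$.

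For (1.3) there is no such threshold, and the optimal counts are

$$E_F\asymp\varepsilon^{-\frac{2(1+\beta)}{\beta(1+\alpha)}},\qquad E_K\asymp\varepsilon^{-\frac2\beta}.\tag{1.5}$$

Both statements follow from bounds for arbitrary moduli (Theorems 3.1–3.4). Section 4.3 transfers them to the spaces of [3].

Several tools come from earlier work. We use extragradient steps [8, 11], nested loops in the spirit of sliding [10, 13], and the recursive regularization of Allen-Zhu [1], in the monotone form due to Chen and Luo [5]. Revealing one coordinate per evaluation goes back to Nemirovsky and Yudin [12]. Rudomanov *et al.* [14] build such a chain by inverting a monotone operator on a simplex, and our chain is of this type.

The new point is the interaction of the two moduli. If $K$ has modulus $\psi$, then locating $Fu$ to within $s$ locates $u\approx-KFu$ to within about $\psi(s)$. High accuracy is therefore needed only on small balls. A truncated rotation shows that the cost arising at each scale $s$ is also a lower bound.

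## 2. Preliminaries

We collect some elementary estimates and known results. Every modulus satisfies, for $d\ge0$ and $t>0$,

$$\varphi(d)\ge d,\qquad \varphi(t)\min\{1,d/t\}\le\varphi(d)\le\varphi(t)\max\{1,d/t\}.\tag{2.6}$$

**Definition 2.1.** For $\delta>0$, put $N_\varphi(\delta)=t^{-2}$, where $t\varphi(t)=\delta$.

The function $N_\varphi$ is decreasing. In the $\alpha$-Hölder case, $N_\varphi(\delta)=\delta^{-2/(1+\alpha)}$ for $\delta\le1$. Since $\varphi$ is increasing,

$$N_\varphi(\lambda\delta)\le\lambda^{-2}N_\varphi(\delta)\ \ (0<\lambda\le1),\qquad r^2N_\varphi(\delta)\ge1\ \text{ if }\ \delta\le r\varphi(r).\tag{2.7}$$

For a finite positive sequence $c=(c_k)$, write $[c]=(\sum_kc_k^{1/3})^3$ and $\hat c_k=c_k^{1/3}/\sum_jc_j^{1/3}$. Then

$$\sum_k\hat c_k^{-2}c_k=[c].\tag{2.8}$$

If $c$ has $l$ terms, then $[c]\le l^3\max c_k$. If $c$ is geometric with ratio different from $1$, the factor $l^3$ can be replaced by a constant depending only on the ratio. For the empty sequence, $[c]=0$.

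**Definition 2.2.** A *method* makes finitely many evaluations of the mappings and returns a point. Each of its decisions is a measurable function of a random seed and the earlier answers, defined for all sequences of answers. The spaces, moduli, constants, accuracy and linear mappings $T,S$ are known to it. All operations other than the evaluations are free.

**Lemma 2.1.** [2] *In a real Hilbert space, an everywhere defined continuous monotone mapping is maximal monotone. So are the inverse of a maximal monotone operator, and the sum of two such operators when one has full domain. A strongly monotone, maximal monotone operator has exactly one zero.*

**Lemma 2.2.** (cf. [1, 5]) *Let $B$ be maximal monotone on a Hilbert space and let $0\in B\eta_0$. Given points $v_j$ and numbers $b_j>0$, let $\eta_{j+1}$ be the zero of $B+\sum_{i\le j}b_i(\cdot-v_i)$. If $\|\eta_j-v_j\|\le2^{-j}R$ for $0\le j\le k$, then*

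$$\|\eta_{k+1}-v_k\|\le2^{-k}R,\qquad\|\eta_{k+1}-v_j\|\le2^{1-j}R\quad(0\le j\le k).$$

*Proof.* Monotonicity of $B+\sum_{i<j}b_i(\cdot-v_i)$ gives $\langle v_j-\eta_{j+1},\eta_{j+1}-\eta_j\rangle\ge0$. Hence

$$\|\eta_{j+1}-v_j\|^2+\|\eta_{j+1}-\eta_j\|^2\le\|\eta_j-v_j\|^2.$$

This proves the first claim. The second follows by the triangle inequality and a geometric sum. □

**Lemma 2.3.** [9] *A Banach space is isomorphic to a Hilbert space if $\mathbb E\|\sum_i\pm x_i\|^2$ and $\sum_i\|x_i\|^2$ are comparable, uniformly over finite families $(x_i)$. Here the signs are independent and uniform.*

## 3. Main results

We first prove the lower bounds and then give the algorithms. The following assumptions are used.

**Conditions**

(C1) $H,H_1,H_2$ are real Hilbert spaces, $\varphi,\psi$ are moduli, $L\ge1$ and $0<\varepsilon<1$.

(C2) $F,K:H\to H$ are monotone, $F$ is $(L,\varphi)$-continuous and $K$ is $(L,\psi)$-continuous.

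(C3) Equation (1.1) has a solution with $\|u^*\|\le L$ and $\|Fu^*\|\le L$.

(C4) Each pair $(F_i,K_i)$ satisfies (C2) on $H_i$. The linear mappings $T:H_1\to Z$ and $S:H_2\to Z$ into a Banach space $Z$ have norms at most $L$. Problem (1.3) has a solution for which $u^*,F_1u^*,p^*,F_2p^*$ have norms at most $L$.

Condition (C1) is in force throughout. The *residual* of (1.1) is $\|u+KFu\|$. That of (1.3) is the largest of $\|u+K_1F_1u\|$, $\|p+K_2F_2p\|$ and $\|Tu-Sp\|$. We put

$$\sigma=\psi^{-1}(\varepsilon)\le\varepsilon,\qquad M(\varepsilon)=\max_{\sigma\le s\le1}\psi(s)^2N_\varphi(\varepsilon s),\qquad\Lambda=1+\log_2\frac1{\varphi^{-1}(\sigma)}.\tag{3.9}$$

Note that $N_\psi(\varepsilon\sigma)=\sigma^{-2}$. If both moduli are bounded near zero by a positive power of $t$, then $\Lambda=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. Unless stated otherwise, $C$ denotes constants depending only on $L$.

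### 3.1. Lower bounds

In this subsection $H$ is infinite-dimensional. Fix an even integer $n\ge2$, and put $t=n^{-1/2}$ and $\omega=n^{-5/2}/400$. For $k\le n$ and $x\in\mathbb R^k$, let $\Pi_k(x)$ be a probability vector $p\in\mathbb R^k$ supported on the indices that maximize

$$x_i-t(p_1+\dots+p_i)-2\omega i.\tag{3.10}$$

This is a variational inequality for a continuous mapping on the simplex, so it has a solution. Suppose $p,p'$ correspond to $x,x'$, and let $h=p-p'$. Adding the two inequalities and using $\sum h_i=0$, we get

$$\langle x-x',h\rangle\ge t\sum_ih_i(h_1+\dots+h_i)=\frac t2\|h\|^2.$$

Thus $\Pi_k$ is single-valued and monotone, and

$$\|\Pi_k(x)-\Pi_k(x')\|\le2\min\{1,\|x-x'\|/t\}.\tag{3.11}$$

Given orthonormal vectors $e_1,\dots,e_n\in H$, write $x_i=\langle x,e_i\rangle$ and define

$$\Gamma_kx=tx+\sum_{i\le k}\Pi_k(x_1,\dots,x_k)_i\,e_i,\qquad\Gamma=\Gamma_n,\qquad\bar e=-\sqrt{2/n}\sum_{i>n/2}e_i.$$

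The mapping $\Gamma$ is $t$-strongly monotone, and $\|\bar e\|=1$.

**Lemma 3.4.** *(i) The zero $x^*$ of $\Gamma$ satisfies $\|x^*\|\le3$. The number $\zeta=\langle\bar e,x^*\rangle$ depends only on $n$, and $\zeta\ge1/4$.*

*(ii) If $k\le n/2$ and $|x_i|\le\omega$ for $k\le i\le n$, then $\Gamma x=\Gamma_kx$ and $\langle\bar e,x\rangle\le1/8$.*

*Proof.* (i) Let $p$ be the probability vector with $p_i$ proportional to $(1+1/n)^{-i}$. Then $1/(\mathrm en)\le p_i\le\mathrm e/n$. The point $x^\circ=-t^{-1}\sum p_ie_i$ satisfies

$$\|x^\circ\|\le\mathrm e,\qquad\langle\bar e,x^\circ\rangle\ge\frac1{\sqrt2\,\mathrm e}>0.26.$$

If $\omega$ is replaced by $0$, the numbers (3.10) at $(x^\circ,p)$ are all equal, because $p_{i-1}=(1+t^2)p_i$. In that case $x^\circ$ is the zero of $\Gamma$.

Restoring $\omega$ shifts the argument of $\Pi_n$ by a vector of norm at most $2\omega n^{3/2}$. By (3.11), $\|\Gamma x^\circ\|\le4\omega n^2$. Strong monotonicity gives $\|x^*-x^\circ\|\le4\omega n^{5/2}=0.01$. Finally, $x^*$ lies in the span of the $e_i$, and its coordinates depend only on $n$.

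(ii) Extend $\Pi_k(x_1,\dots,x_k)$ by zeros. For $i>k$, the number (3.10) is at most $-\omega-t-2\omega k$, which does not exceed its value at $k$. Hence the extended vector is $\Pi_n(x_1,\dots,x_n)$. Also, $\langle\bar e,x\rangle\le\omega\sqrt{n/2}\le1/8$. □

Define

$$g(x)=\zeta-\max\{\langle\bar e,x\rangle,1/8\}.$$

This function is $1$-Lipschitz, and $g(x^*)=0$. Call $x$ *remote* if $\langle\bar e,x\rangle\le1/8$. At a remote point, $g(x)=\zeta-1/8\ge1/8$ and $\|x-x^*\|\ge1/8$.

**Lemma 3.5.** *Let $0<\vartheta<1$. Suppose a method evaluates $x\mapsto(\Gamma x,g(x))$ at most $n/2-1$ times. Then $e_1,\dots,e_n$ can be chosen so that its output is remote with probability at least $1-\vartheta$.*

*Proof.* We may assume that the queries are $x^1,\dots,x^{n/2-1}$ and that the output is $x^{n/2}$. Simulate the method, answering its $k$th query with $(\Gamma_kx^k,\zeta-1/8)$. The random vectors $x^j$ with $j\le\min\{k,n/2\}$ are defined as soon as $e_1,\dots,e_{k-1}$ have been fixed.

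An infinite orthonormal sequence converges weakly to zero. By dominated convergence, we can therefore choose a nonrandom unit vector $e_k$, orthogonal to its predecessors, such that

$$\mathbb P\Big(\max_{j\le\min\{k,n/2\}}|\langle x^j,e_k\rangle|>\omega\Big)\le\vartheta/n.$$

Do this for $k=1,\dots,n$. With probability at least $1-\vartheta$, we have $|\langle x^j,e_i\rangle|\le\omega$ whenever $i\ge j$. On this event, Lemma 3.4(ii) shows that all simulated answers are correct and that the output is remote. □

We next rescale $\Gamma$. Suppose $0<\delta\le r^2$ and $r^2N_\varphi(\delta)\ge4$. Take for $n$ the largest even integer not exceeding $r^2N_\varphi(\delta)$, and define $G=G[\varphi,r,\delta]$ by

$$Gu=\frac\delta{rt}\,\Gamma(3u/r).$$

The choice of $n$ gives $\delta/(rt)\le\varphi(rt)$. By (3.11) and (2.6), with $d=\|u-u'\|$,

$$\|Gu-Gu'\|\le6\varphi(rt)\min\{1,d/(rt)\}+3\delta d/r^2\le9\varphi(d).\tag{3.12}$$

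Moreover, $G$ is $3\delta/r^2$-strongly monotone and vanishes at $rx^*/3$. Hence

$$\langle Gu,\,u-rx^*/3\rangle\ge\delta/192\quad\text{if }3u/r\text{ is remote}.\tag{3.13}$$

With this $n$, Lemma 3.5 applies to any method making at most $\frac12r^2N_\varphi(\delta)-2$ evaluations.

Since $H$ is isometric to $H\times H$, it carries a linear isometry $J$ with $J^*=-J$ and $J^2=-I$.

**Lemma 3.6.** *There is a monotone mapping $W:H\to H$ such that*

*(i) $Wx=Jx$ for $\|x\|\le1$;*

*(ii) $\|Wx\|\le15$ and $\|Wx-Wy\|\le30\min\{1,\|x-y\|\}$ for all $x,y$;*

*(iii) $\langle Wx-Wy,x-y\rangle\ge5\|x-y\|$ if $\|x\|\ge3$ and $\|y\|\le1$.*

*Proof.* Let $\chi(\rho)$ equal $1$, $3-\rho$ and $0$ on $[0,2]$, $[2,3]$ and $[3,\infty)$, respectively. Let $h(\rho)$ equal $0$, $\rho-1$ and $2$ on $[0,1]$, $[1,3]$ and $[3,\infty)$. Put $W0=0$ and

$$Wx=\chi(\rho)Jx+6h(\rho)\,x/\rho,\qquad\rho=\|x\|.$$

For $\rho\notin\{0,1,2,3\}$, the derivative of $h(\rho)x/\rho$ is symmetric, with eigenvalues $h'(\rho)$ and $h(\rho)/\rho$. Both lie in $[0,1]$, and both are at least $1/2$ when $2<\rho<3$. The derivative of $\chi(\rho)Jx$ has norm at most $4$. Its quadratic form is at least $-3\|\cdot\|^2$ when $2<\rho<3$, and vanishes elsewhere.

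Integration along segments shows that $W$ is monotone and $10$-Lipschitz. Properties (i) and (ii) follow. In (iii), we have $Wx=12x/\|x\|$ and $\|x-y\|\le2(\|x\|-1)$. The inner product is therefore at least $12(\|x\|-1)-\|x-y\|\ge5\|x-y\|$. □

**Theorem 3.1.** *Let $H$ be infinite-dimensional, $L\ge30$ and $0<\vartheta<1$. Suppose a method for (1.1) satisfies one of the following:*

*(a) it always evaluates $F$ at most $\frac12M(\varepsilon)-2$ times;*

*(b) it always evaluates $K$ at most $\frac12N_\psi(\varepsilon)-2$ times.*

*Then there are $F,K$ satisfying (C2) and (C3) for which its residual exceeds $\varepsilon/4000$ with probability at least $1-\vartheta$. This holds even if the other mapping is disclosed in advance.*

*Proof.* If $u^*$ is a solution, $v^*=Fu^*$ and $v=Fu$, then

$$\|u+KFu\|\,\|v-v^*\|\ge\langle u+Kv,v-v^*\rangle=\langle Fu-Fu^*,u-u^*\rangle+\langle Kv-Kv^*,v-v^*\rangle.\tag{3.14}$$

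Both terms on the right are nonnegative. We may assume that the evaluation budget is nonnegative, so the mappings $G$ below are defined.

**Case (a).** Let $s$ attain the maximum in (3.9), and put $r=\psi(s)$. Then $\max\{\varepsilon,s\}\le r\le1$. With $G=G[\varphi,r,\varepsilon s]$, define

$$Fu=\frac srJu+Gu,\qquad Kv=rW(v/s).$$

Both mappings are monotone. By (3.12), Lemma 3.6 and (2.6), $F$ is $(10,\varphi)$-continuous and $K$ is $(30,\psi)$-continuous. For $u^*=rx^*/3$, the point $v^*=(s/r)Ju^*$ has norm at most $s$. Thus $Kv^*=J^2u^*=-u^*$, and (C3) holds.

The mapping $K$ does not depend on the $e_i$, and an evaluation of $F$ requires one evaluation of $\Gamma$. By Lemma 3.5, we can arrange that $3u/r$ is remote with probability at least $1-\vartheta$, where $u$ is the output. Consider this event. If $\|v\|\le3s$, then (3.13) and (3.14) give

$$\|u+KFu\|\ge\frac{\varepsilon s}{192\cdot4s}=\frac\varepsilon{768}.$$

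If $\|v\|>3s$, then Lemma 3.6(iii) and (3.14) give $\|u+KFu\|\ge5r\ge\varepsilon$.

**Case (b).** Take $F=W$ and $K=J+G[\psi,1,\varepsilon]$. Condition (C2) holds as before. Condition (C3) holds with $v^*=x^*/3$ and $u^*=-Jv^*$.

Since $F$ does not depend on the $e_i$, we may apply Lemma 3.5 with output $3Fu$. When this point is remote, (3.13), (3.14) and $\|v-v^*\|\le16$ give $\|u+KFu\|\ge\varepsilon/3072$. □

**Remark 3.2.** Use $s=1$ in Case (a). The solution is unique by (3.14) and strong monotonicity of $F$, and remoteness gives $\|u-u^*\|\ge1/24$. Since $N_\varphi(\varepsilon)\to\infty$ as $\varepsilon\to0$, no evaluation budget guarantees a small distance to the solution. This is the familiar reason for measuring residuals.

**Theorem 3.2.** *Let $H_1=H_2=Z$ be infinite-dimensional, $T=S=I$, $L\ge30$ and $0<\vartheta<1$. Suppose a method for (1.3) satisfies one of the following:*

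*(a) it always evaluates $F_1$ at most $\frac12N_\varphi(\varepsilon\sigma)-2$ times;*

*(b) it always evaluates $K_1$ at most $\frac12\sigma^{-2}-2$ times.*

*Then there is a problem satisfying (C4) for which its residual exceeds $\varepsilon/64$ with probability at least $1-\vartheta$. This holds even if the other three mappings are disclosed.*

*Proof.* Identify $H_1$ with $H\times\mathbb R$. Put $\delta=\varepsilon\sigma$, and let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. In both cases take $F_2(x,y)=K_2(x,y)=(Jx,0)$, so that $(I+K_2F_2)(x,y)=(0,y)$. An output $(u,p)$ with $u=(x,y)$ and residual at most $\varepsilon/64$ must then satisfy $|y|\le\varepsilon/32$.

**Case (a).** With $G=G[\varphi,1,\delta]$, define

$$F_1(x,y)=\big(Jx+Gx,\ \sigma(y/\varepsilon-g(3x))\big),\qquad K_1(v,w)=\big(Jv,\ \varepsilon\pi(w/\sigma)\big).$$

The mapping $K_1$ is monotone. Writing $\Delta$ for increments, the monotonicity pairing of $F_1$ is at least

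$$\delta\big(3\|\Delta x\|^2-3\|\Delta x\|\,|\Delta y/\varepsilon|+|\Delta y/\varepsilon|^2\big)\ge0.$$

By (2.6) and (3.12), $F_1$ is $(14,\varphi)$-continuous and $K_1$ is $(3,\psi)$-continuous. The point $u^*=p^*=(x^*/3,0)$ solves (1.3), so (C4) holds.

Apply Lemma 3.5 with output $3x$. If this point is remote and $|y|\le\varepsilon/32$, the last coordinate of $u+K_1F_1u$ is

$$y+\varepsilon\pi\big(y/\varepsilon-g(3x)\big)\le\varepsilon/32-3\varepsilon/32=-\varepsilon/16.$$

Hence the residual exceeds $\varepsilon/64$ whenever $3x$ is remote.

**Case (b).** With $G=G[\psi,1,\delta]$, define

$$F_1(x,y)=(Jx,0),\qquad K_1(v,w)=\big(Jv+Gv,\ \varepsilon\pi(w/\sigma-g(3v))\big).$$

Let $\Delta\pi$ be the increment of $\pi(w/\sigma-g(3v))$. Since $\pi$ is firmly nonexpansive, the monotonicity pairing of $K_1$ is at least

$$\delta\big(3\|\Delta v\|^2-3\|\Delta v\|\,|\Delta\pi|+|\Delta\pi|^2\big)\ge0.$$

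At distance $d$ we have $\varepsilon|\Delta\pi|\le\varepsilon\min\{2,4d/\sigma\}\le4\psi(d)$, so $K_1$ is $(14,\psi)$-continuous. Condition (C4) holds with $u^*=p^*=(-Jx^*/3,0)$.

Apply Lemma 3.5 with output $3Jx$. If this point is remote and $|y|\le\varepsilon/32$, the last coordinate of $u+K_1F_1u$ is at most $\varepsilon/32-\varepsilon/8$. Again the residual exceeds $\varepsilon/64$. □

### 3.2. Upper bounds

Assume (C2). The basic routine acts on mappings $P=F+aI+\text{const}$ and $Q=K+bI+\text{const}$, where $a,b\ge0$.

**Algorithm 3.1**

**Initialization:** Take $(u_0,v_0)\in H\times H$ and $r,s,\delta>0$. Let $m,n\in\{1,2,4,\dots\}$ be least with

$$m\ge2ar^2/\delta+4L^2r^2N_\varphi(\delta),\qquad n\ge2bs^2/\delta+4L^2s^2N_\psi(\delta).$$

Put $\lambda=r^2/(\delta m)$ and $\kappa=s^2/(\delta n)$. Suppose first that $m\le n$. Set $\theta=1$, $x_0=u_0$, $w_0=v_0$, and perform Steps 1 and 2 for $i=0,\dots,m-1$.

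**Step 1:** Evaluate $Px_i$. For each successive $j$ with $in/m\le j<(i+1)n/m$, solve the linear system

$$p_j=x_i-\lambda(Px_i-\theta q_j),\qquad q_j=w_j-\kappa(Qw_j+\theta p_j),$$

and put $w_{j+1}=w_j-\kappa(Qq_j+\theta p_j)$.

**Step 2:** Let $y_i$ and $\bar q_i$ be the means of these $p_j$ and $q_j$. Put $x_{i+1}=x_i-\lambda(Py_i-\theta\bar q_i)$.

**Output:** $\bar u=\frac1m\sum y_i$, $\bar v=\frac1n\sum q_j$, $u_+=x_m$ and $v_+=w_n$.

If $m>n$, interchange the two variables together with their data, and use $\theta=-1$. The *uncoupled version* omits the second variable. It computes $y_i=x_i-\lambda Px_i$ and $x_{i+1}=x_i-\lambda Py_i$ for $i<m$, and returns $\bar u$.

The system in Step 1 has determinant $1+\lambda\kappa>0$. The routine evaluates $F$ and $K$ respectively $2m$ and $2n$ times, where

$$2m\le C\big(1+ar^2/\delta+r^2N_\varphi(\delta)\big),\qquad2n\le C\big(1+bs^2/\delta+s^2N_\psi(\delta)\big).\tag{3.15}$$

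**Lemma 3.7.** *For all $u,v\in H$, the output of Algorithm 3.1 satisfies*

$$\begin{aligned}&\langle Pu-v,\bar u-u\rangle+\langle Qv+u,\bar v-v\rangle+a\|\bar u-u\|^2+b\|\bar v-v\|^2\\&\qquad\le\frac\delta2\left[\frac{\|u_0-u\|^2-\|u_+-u\|^2}{r^2}+\frac{\|v_0-v\|^2-\|v_+-v\|^2}{s^2}\right]+\delta.\end{aligned}\tag{3.16}$$

*In the uncoupled version, $a\|\bar u-u\|^2\le\delta$ whenever $Pu=0$ and $\|u_0-u\|\le r$.*

*Proof.* Put $\tau=r/\sqrt m$, so that $\lambda=\tau^2/\delta$. The choice of $m$ gives $L\tau\varphi(\tau)\le\delta/2$ and $\lambda a\le1/2$. By (2.6),

$$\lambda\|Px-Py\|\le\max\{\tau,\|x-y\|\}.$$

Suppose $y=x-\lambda(Px+h)$ and $x'=x-\lambda(Py+h)$ for some vector $h$. Then $x'-y=\lambda(Px-Py)$, and

$$\begin{aligned}2\lambda\langle Py+h,y-u\rangle&=\|x-u\|^2-\|x'-u\|^2+\|x'-y\|^2-\|x-y\|^2\\&\le\|x-u\|^2-\|x'-u\|^2+r^2/m.\end{aligned}\tag{3.17}$$

The corresponding inequality holds for $Q$. Monotonicity and convexity also give

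$$\frac1m\sum_i\langle Py_i,y_i-u\rangle\ge\langle Pu,\bar u-u\rangle+a\|\bar u-u\|^2.\tag{3.18}$$

Summing (3.17) with $h=0$ and using (3.18) proves the uncoupled claim.

In the coupled version, $y_i=x_i-\lambda(Px_i-\theta\bar q_i)$. Summing (3.17) and its analogue shows that

$$\frac1m\sum_i\langle Py_i-\theta\bar q_i,y_i-u\rangle+\frac1n\sum_j\langle Qq_j+\theta p_j,q_j-v\rangle$$

is at most the right side of (3.16). Within block $i$, we have $p_j-y_i=\lambda\theta(q_j-\bar q_i)$. The terms containing $\theta$ therefore add up to

$$\theta\big(\langle u,\bar v\rangle-\langle v,\bar u\rangle\big)+\frac\lambda n\sum_i\sum_{j\text{ in block }i}\|q_j-\bar q_i\|^2.$$

Discard the last sum, and apply (3.18) and its analogue for $Q$. This gives (3.16). The computation holds for both signs of $\theta$, so it also covers $m>n$. □

For $D\ge1$, call a pair $(u_0,v)$ *$D$-close* if there is $\xi\in H$ with

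$$\|\xi-u_0\|\le D\varepsilon,\qquad\|F\xi-v\|\le D\sigma,\qquad\|u_0+Kv\|\le D\varepsilon.$$

The next routine turns such a pair into a point with small residual, without knowing $\xi$.

**Algorithm 3.2**

**Initialization:** Take a $D$-close pair $(u_0,v)$. Put $\rho_j=2^{-j}\varepsilon$, and let $l\ge0$ be least with $\varphi(\rho_l)\le\sigma$. For $0\le j<l$, put $f_j=\rho_j^2N_\varphi(\sigma\rho_j)$ and $a_j=\hat f_j\sigma/\rho_j$. Let $P_0x=Fx-v+(\sigma/\varepsilon)(x-u_0)$.

**Step $j$** $(0\le j<l)$**:** Put $P_{j+1}=P_j+a_j(\cdot-u_j)$. Run the uncoupled Algorithm 3.1 for $P_{j+1}$ from $u_j$, with $r=3D\rho_j$ and $\delta=a_jr^2/4$. Call the result $u_{j+1}$.

**Output:** $u_l$.

**Lemma 3.8.** *Algorithm 3.2 gives $\|u_l-u_0\|\le9D\varepsilon$ and $\|u_l+KFu_l\|\le25DL^2\varepsilon$. It does not evaluate $K$, and it evaluates $F$ at most*

$$C[f]\le C\Lambda^3\varepsilon^2N_\varphi(\varepsilon\sigma)$$

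*times, where $C$ depends only on $L$ and $D$.*

*Proof.* Let $\xi_j$ be the zero of $P_j$. Since $\|P_0\xi\|\le2D\sigma$, strong monotonicity gives $\|\xi_0-\xi\|\le2D\varepsilon$. Thus $\|\xi_0-u_0\|\le3D\varepsilon$.

Suppose $\|\xi_i-u_i\|\le3D\rho_i$ for $i\le j$. Lemma 2.2 gives $\|\xi_{j+1}-u_j\|\le r$. Lemma 3.7 then gives $\|u_{j+1}-\xi_{j+1}\|\le r/2=3D\rho_{j+1}$. By induction and Lemma 2.2,

$$\|\xi_l-u_l\|\le3D\rho_l,\qquad\|\xi_l-u_j\|\le6D\rho_j\quad(j\le l).$$

In particular, $\|u_l-u_0\|\le9D\varepsilon$. From $P_l\xi_l=0$ we get

$$\|F\xi_l-v\|\le6D\sigma+6D\sum_ja_j\rho_j\le12D\sigma.$$

Also $\|Fu_l-F\xi_l\|\le3DL\varphi(\rho_l)\le3DL\sigma$. Therefore

$$\|u_l+KFu_l\|\le9D\varepsilon+D\varepsilon+L\psi(15DL\sigma)\le25DL^2\varepsilon.$$

In Step $j$, the total coefficient $a$ is at most $2\sigma/\rho_j$. Hence $ar^2/\delta\le8/\hat f_j$, while $\delta\ge\hat f_j\sigma\rho_j$. By (2.7), $1\le f_j\le\varepsilon^2N_\varphi(\varepsilon\sigma)$. By (3.15) and (2.7), the step costs at most $C\hat f_j^{-2}f_j$. Now use (2.8) and $l\le\Lambda$. □

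**Algorithm 3.3**

**Initialization:** Put $s_k=2^{-k}$ and $v_0=0$, and let $k_0$ be least with $s_{k_0}\le\sigma$. For $0\le k<k_0$, put

$$c_k=\psi(s_k)^2N_\varphi(\varepsilon s_k),\quad d_k=s_k^2N_\psi(\varepsilon s_k),\quad\gamma_k=\tfrac12(\hat c_k+\hat d_k),\quad b_k=\gamma_k\varepsilon/s_k.$$

**Step $k$** $(0\le k<k_0)$**:** Run Algorithm 3.1 from $(-Kv_k,v_k)$ with

$$P=F,\quad Q=Q_k:=K+\sum_{j\le k}b_j(\cdot-v_j),\quad r=3L^2\psi(s_k),\quad s=Ls_k,\quad\delta=b_ks^2/8.$$

Set $v_{k+1}=\bar v$.

**Output:** The result of Algorithm 3.2 for $(-Kv_{k_0},v_{k_0})$ and $D=3L^2$.

**Theorem 3.3.** *Under (C1)–(C3), Algorithm 3.3 returns a point with residual at most $75L^4\varepsilon$. Its numbers of evaluations of $F$ and $K$ are at most*

$$C([c]+[f])\le C\Lambda^3M(\varepsilon)\qquad\text{and}\qquad C[d]\le C\Lambda^3N_\psi(\varepsilon),$$

*respectively.*

*Proof.* By Lemma 2.1, $B=F^{-1}+K$ is maximal monotone. It has the zero $\eta_0=Fu^*$. Let $\eta_{k+1}$ be the zero of $F^{-1}+Q_k$, and put $\xi_{k+1}=-Q_k\eta_{k+1}$. Then $F\xi_{k+1}=\eta_{k+1}$.

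We show by induction that $\|\eta_k-v_k\|\le Ls_k$. This holds for $k=0$ by (C3). If it holds up to some $k<k_0$, then Lemma 2.2 gives $\|\eta_{k+1}-v_k\|\le Ls_k=s$ and

$$\|\xi_{k+1}+K\eta_{k+1}\|\le\sum_{j\le k}2Lb_js_j\le2L\varepsilon.\tag{3.19}$$

Since $\varepsilon\le\psi(s_k)$, it follows that

$$\|\xi_{k+1}+Kv_k\|\le2L\varepsilon+L\psi(Ls_k)\le r.$$

Apply (3.16) at $(u,v)=(\xi_{k+1},\eta_{k+1})$. Its first two terms vanish, so

$$b_k\|v_{k+1}-\eta_{k+1}\|^2\le2\delta=b_ks^2/4.$$

This completes the induction.

We now have $\|F\xi_{k_0}-v_{k_0}\|\le L\sigma$. Together with (3.19), this gives $\|\xi_{k_0}+Kv_{k_0}\|\le3L^2\varepsilon$. The final pair is thus $3L^2$-close, and Lemma 3.8 gives the residual bound.

It remains to count evaluations. For $k<k_0$ we have $\varepsilon s_k\le s_k\psi(s_k)\le\psi(s_k)^2$, so $c_k,d_k\ge1$ by (2.7). In Step $k$,

$$a=0,\qquad bs^2/\delta\le8/\gamma_k,\qquad\delta\ge\gamma_k\varepsilon s_k/8.$$

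By (3.15) and (2.7), the step uses at most $C\gamma_k^{-2}c_k$ evaluations of $F$ and $C\gamma_k^{-2}d_k$ evaluations of $K$. By (2.8), the totals are at most $C[c]$ and $C[d]$. The output step adds $C[f]$ evaluations of $F$ and one of $K$.

Finally, $k_0\le\Lambda$, $c_k\le M(\varepsilon)$, $d_k\le N_\psi(\varepsilon)$ and $\varepsilon^2N_\varphi(\varepsilon\sigma)\le M(\varepsilon)$. □

For (1.3), put $H=H_1\times H_2$, $F=F_1\times F_2$, $K=K_1\times K_2$ and

$$V=\{(u,p)\in H:Tu=Sp\}.$$

After replacing $L$ by $2L$, condition (C4) implies (C2) and (C3), with a solution in the closed subspace $V$. We use this notation in the last algorithm.

**Algorithm 3.4**

**Initialization:** Put $\mu=\sigma/\varepsilon$, $N=\lceil2L^2/\varepsilon^2\rceil$ and $z_0=0\in H\times H$.

**Step $k$** $(0\le k<N)$**:** Run Algorithm 3.1 from $z_k=(u_k,v_k)$ with

$$P=F+\mu(\cdot-u_k),\quad Q=K+\mu(\cdot-v_k),\quad r=s=\varepsilon,\quad\delta=\varepsilon\sigma.$$

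Write $\bar z_k=(\bar u,\bar v)$ and $z_k^+=(u_+,v_+)$. Let $z_{k+1}$ be the orthogonal projection of $\frac12(\bar z_k+z_k^+)$ onto $V\times H$.

**Output:** Choose $k$ minimizing $\|\bar z_k-z_k\|$, and apply Algorithm 3.2 to $\bar z_k$ with $D=12L$.

**Theorem 3.4.** *Under (C1) and (C4), Algorithm 3.4 returns a point with residual at most $C\varepsilon$ for (1.3). It evaluates $F_1,F_2$ at most $C(1+\Lambda^3\varepsilon^2)N_\varphi(\varepsilon\sigma)$ times, and $K_1,K_2$ at most $C\sigma^{-2}$ times.*

*Proof.* Let $A$ be as in (1.2). For $z=(u,v)$, the left side of (3.16) equals

$$\langle Az,\bar z_k-z\rangle+\mu\langle\bar z_k-z_k,\bar z_k-z\rangle.$$

Expanding the last inner product, we obtain

$$\frac2\mu\langle Az,\bar z_k-z\rangle+\|\bar z_k-z_k\|^2+\|\bar z_k-z\|^2+\|z_k^+-z\|^2\le2\|z_k-z\|^2+2\varepsilon^2.\tag{3.20}$$

The mapping $A$ has a zero $z^*\in V\times H$ with $\|z^*\|^2\le2L^2$. At this point, (3.20), convexity and nonexpansiveness of the projection give

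$$\|\bar z_k-z_k\|^2+2\|z_{k+1}-z^*\|^2\le2\|z_k-z^*\|^2+2\varepsilon^2.$$

Hence $\sum_k\|\bar z_k-z_k\|^2\le4L^2+2N\varepsilon^2\le4N\varepsilon^2$. The selected point $\bar z=(\bar u,\bar v)$ thus satisfies $\|\bar z-z_k\|\le2\varepsilon$, and so $\operatorname{dist}(\bar u,V)\le2\varepsilon$. Substituting $\|z_k-z\|^2\le2\|\bar z-z\|^2+8\varepsilon^2$ in (3.20) yields

$$\langle Az,\bar z-z\rangle\le\mu\big(2\|\bar z-z\|^2+9\varepsilon^2\big)\quad\text{for all }z.\tag{3.21}$$

By Lemma 2.1, there is $\xi$ with $F\xi-\bar v=3\mu(\bar u-\xi)$. Taking $z=(\xi,\bar v)$ in (3.21) gives $\|\xi-\bar u\|\le3\varepsilon$, and hence $\|F\xi-\bar v\|\le9\sigma$.

Next take $z=(\bar u,\bar v-\sigma h)$, where $\|h\|=1$. We get $\langle K(\bar v-\sigma h)+\bar u,h\rangle\le11\varepsilon$. Since $h$ is arbitrary, $\|\bar u+K\bar v\|\le(11+L)\varepsilon$.

Thus $\bar z$ is $12L$-close. By Lemma 3.8, the output has residual at most $C\varepsilon$ for the product equation and lies within $C\varepsilon$ of $V$. As $T$ and $S$ are bounded, its residual for (1.3) is at most $C\varepsilon$.

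By (3.15) and (2.7), each step uses at most $C\varepsilon^2N_\varphi(\varepsilon\sigma)$ evaluations of $F$ and $C\varepsilon^2\sigma^{-2}$ evaluations of $K$. Multiply by $N$ and add the cost given by Lemma 3.8. □

## 4. Application

We now specialize the preceding theorems.

**4.1. Hölder Mappings.** Fix $L\ge30$, an infinite-dimensional Hilbert space, and the moduli $\varphi(t)=\max\{t^\alpha,t\}$ and $\psi(t)=\max\{t^\beta,t\}$. Consider methods that reach residual $\varepsilon$ with probability at least $1/2$ on every problem of the class. Let $E_F$ and $E_K$ be the least worst-case numbers of evaluations of $F$ and of $K$, each minimized separately over these methods. Implied constants depend on $L,\alpha,\beta$, and $\varepsilon\to0$.

**Corollary 4.1.** *For the class (C2)–(C3), formula (1.4) holds. When $\beta(1+\alpha)\ne1$, one deterministic method attains both orders. When $\beta(1+\alpha)=1$, the order of $E_K$ is unchanged, and*

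$$\varepsilon^{-2/(1+\alpha)}\lesssim E_F\lesssim\varepsilon^{-2/(1+\alpha)}\log^3(1/\varepsilon).$$

*Proof.* Put $q=2\beta-2/(1+\alpha)$. Here $\sigma=\varepsilon^{1/\beta}$ and

$$\psi(s)^2N_\varphi(\varepsilon s)=\varepsilon^{-2/(1+\alpha)}s^q.$$

The maximum in (3.9) is attained at $s=1$ if $q\ge0$, and at $s=\sigma$ if $q<0$. Its values are the two expressions for $E_F$ in (1.4). Theorem 3.1, applied with $4000\varepsilon$, gives the lower bounds.

The sequences $c,d,f$ are geometric, with ratios $2^{-q}$, $2^{-2\beta/(1+\beta)}$ and $2^{-2\alpha/(1+\alpha)}$. Thus $[d]\lesssim N_\psi(\varepsilon)$ and $[f]\lesssim M(\varepsilon)$. Also $[c]\lesssim M(\varepsilon)$ if $q\ne0$, while $[c]=k_0^3M(\varepsilon)$ if $q=0$. Theorem 3.3, applied with $\varepsilon/(75L^4)$, gives the upper bounds. □

**4.2. Split Equality Problems and Common Solutions.** Keep this setting, with $H_1=H_2=Z$. Now let $E_F$ count the evaluations of $F_1,F_2$, and let $E_K$ count those of $K_1,K_2$.

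**Corollary 4.2.** *For the class (C4), formula (1.5) holds for all $\alpha,\beta\in(0,1]$, and one deterministic method attains both orders. The same orders hold for the split problem $(S=I)$ and the common solution problem $(T=S=I)$.*

*Proof.* We have $N_\varphi(\varepsilon\sigma)=\varepsilon^{-2(1+\beta)/(\beta(1+\alpha))}$ and $\sigma^{-2}=\varepsilon^{-2/\beta}$, and $\Lambda^3\varepsilon^2$ is bounded. Apply Theorems 3.2 and 3.4 with constant multiples of $\varepsilon$. The problems in Theorem 3.2 belong to both subclasses. □

**4.3. Reflexive Banach Spaces.** Condition (C5) of [3] requires a real-valued Legendre function $\Phi$ on the reflexive space $X$ such that $\Phi$ and $\Phi^*$ are strongly convex. In particular, $\nabla\Phi$ and its inverse $\nabla\Phi^*$ are $\varrho$-strongly monotone for some $\varrho>0$. The first assertion below is a known consequence of Lemma 2.3 (compare [4]). We include its proof.

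**Corollary 4.3.** *Such a space $X$ is isomorphic to a Hilbert space. Theorems 3.3 and 3.4 therefore hold in such spaces. If $X$ is infinite-dimensional, so do Theorems 3.1 and 3.2 and Corollaries 4.1 and 4.2. The constants, including the lower threshold on $L$, then also depend on the spaces.*

*Proof.* The mapping $\nabla\Phi$ is $\varrho$-strongly monotone and $\varrho^{-1}$-Lipschitz. Integration gives

$$\varrho\|h\|^2\le\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le\varrho^{-1}\|h\|^2.$$

Let $Y=\sum_i\pm x_i$. Adding one summand at a time shows that $2(\mathbb E\Phi(Y)-\Phi(0))$ lies between $\varrho\sum\|x_i\|^2$ and $\varrho^{-1}\sum\|x_i\|^2$. Taking $x=0$ and $h=Y$ shows that it lies between $\varrho\,\mathbb E\|Y\|^2$ and $\varrho^{-1}\mathbb E\|Y\|^2$. Lemma 2.3 now provides an isomorphism $U:X\to H$.

The correspondence $\tilde F=(U^*)^{-1}FU^{-1}$, $\tilde K=UKU^*$ is invertible and preserves monotonicity and evaluation counts. It satisfies

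$$Uu+\tilde K\tilde FUu=U(u+KFu).$$

By (2.6), it changes $L$ and the residuals only by bounded factors. For (1.3), also compose $T$ and $S$ with the inverse isomorphisms. □

## 5. Examples

**Example 5.1.** The table lists the optimal powers of $1/\varepsilon$ given by Corollaries 4.1 and 4.2.

| $(\alpha,\beta)$ | $F$ in (1.1) | $K$ in (1.1) | $F_i$ in (1.3) | $K_i$ in (1.3) |
|---|---|---|---|---|
| $(1,1)$ | $1$ | $1$ | $2$ | $2$ |
| $(3/4,3/4)$ | $8/7$ | $8/7$ | $8/3$ | $8/3$ |
| $(1/2,1/2)$ | $2$ | $4/3$ | $4$ | $4$ |
| $(1/4,1)$ | $8/5$ | $1$ | $16/5$ | $2$ |
| $(1,1/4)$ | $3$ | $8/5$ | $5$ | $8$ |

In the last row, equation (1.1) requires far more evaluations of the Lipschitz mapping $F$ than of the rougher mapping $K$. For $\alpha=\beta=\nu$, the power for $F$ in (1.1) is

$$\max\left\{\frac2{1+\nu},\ \frac{2(1-\nu)}\nu\right\},$$

and the two branches meet at $\nu=(\sqrt5-1)/2$.

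**Example 5.2.** The intermediate scales in (3.9) cannot be omitted. Let $\varphi(t)=t$, and let $\psi(t)=\min\{Rt,t^{1/4}\}$ on $[0,1]$, where $R>1$. For $\varepsilon<R^{-1/3}$, the maximum is attained at $s=R^{-4/3}$, and $M(\varepsilon)=R^{2/3}/\varepsilon$. The endpoints give only $1/\varepsilon$ and $R$. At $\varepsilon=1/R$, both endpoint values equal $R$, whereas $M(\varepsilon)=R^{5/3}$. The constants in Theorems 3.1 and 3.3 do not depend on $R$.

## 6. Conclusions

We have bounded from both sides the cost of reducing the residual in the problems of [3], in infinite dimensions, with known moduli and a sufficiently large known bound $L$. For the Hammerstein type equation, the two moduli interact through the quantity

$$\max_{\psi^{-1}(\varepsilon)\le s\le1}\psi(s)^2N_\varphi(\varepsilon s).$$

For Hölder mappings this gives the optimal exponents, with a change of regime at $\beta(1+\alpha)=1$. The split equality problem has strictly larger exponents. Inertial terms, line searches and randomization cannot improve any of them.

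Two gaps remain. We have not determined the logarithmic factor for $F$ on the critical curve. For general moduli, the bounds differ by a constant in the accuracy and by the stated factors involving $\Lambda^3$, which can be large when a modulus tends to zero very slowly.

## References

[1] Allen-Zhu, Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Adv. Neural Inf. Process. Syst.*, **31** (2018).

[2] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[3] Belay, Y. A.; Zegeye, H.; Boikanyo, O. A. Solutions of split equality Hammerstein type equation problems in reflexive real Banach spaces. *Carpathian J. Math.*, **39** (2023), no. 1, 45–72.

[4] Borwein, J.; Guirao, A. J.; Hájek, P.; Vanderwerff, J. Uniformly convex functions on Banach spaces. *Proc. Amer. Math. Soc.*, **137** (2009), no. 3, 1081–1091.

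[5] Chen, L.; Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.*, **25** (2024); arXiv:2208.05925.

[6] Chidume, C. E.; Zegeye, H. Approximation of solutions of nonlinear equations of Hammerstein type in Hilbert space. *Proc. Amer. Math. Soc.*, **133** (2005), no. 3, 851–858.

[7] Daman, O.; Tufa, A. R.; Zegeye, H. Approximating solutions of Hammerstein type equations in Banach spaces. *Quaest. Math.*, **42** (2019), no. 5, 561–577.

[8] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody*, **12** (1976), 747–756.

[9] Kwapień, S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.*, **44** (1972), 583–595.

[10] Lan, G.; Ouyang, Y. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.

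[11] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, **15** (2004), no. 1, 229–251.

[12] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] Nguyen, N. T.; Gasnikov, A. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846, 2026.

[14] Rudomanov, M.; Fomin, I.; Gasnikov, A. V.; Stonyakin, F. S. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.

[15] Yoon, T.; Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proc. 38th International Conference on Machine Learning*, 2021.

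[16] Zhang, Y. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392, 2026.
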